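# ON THE GLOBAL RATE OF RELAXED HALF-QUADRATIC AND MATRIX SPLITTING ALGORITHMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider matrix splitting algorithms that minimize a positive definite quadratic form plus an arbitrary closed convex function, under the usual descent condition. The Geman and Yang (GY) half-quadratic algorithm and projected successive over-relaxation (SOR) are of this type. We prove that $n$ iterations multiply the objective gap by at most $14\,r^{2n}$, from any feasible starting point. The number $r$ does not depend on the convex term, and it is exactly the worst local rate when the unknowns may be complex. It follows that the square-root speed-up of linear SOR holds globally with separable convex terms, for consistently ordered and for Stieltjes matrices. For smooth convex potentials, relaxing both variables of the GY construction reduces the worst-case iteration count from order $\kappa$ to order $\sqrt\kappa$, where $\kappa$ is the condition number in the GY metric.

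## 1. INTRODUCTION

Edge-preserving restoration and reconstruction methods commonly define their estimate as a minimizer of

$$J(x)=\langle M_0x,x\rangle-2\langle m_0,x\rangle+\lambda\sum_{c=1}^{M}\phi(\langle d_c,x\rangle-w_c),\qquad x\in\mathbb R^N, \tag{1}$$

where $M_0$ is symmetric positive semidefinite, $\lambda>0$, and $\phi$ is convex with a $1/\hat\alpha$-Lipschitz derivative.

Allain, Idier and Goussard [1] proved that the GY half-quadratic (HQ) algorithm [2, 3] converges globally on strictly convex coercive criteria when its relaxation factor $\theta$ and scale factor $\alpha$ satisfy $0<\theta<2$ and $0<\alpha\theta<2\hat\alpha$. They then selected these factors by means of the *local* rate, that is, the spectral radius of the linearized iteration.

Their study raises two questions. Do local rates say anything about the speed far from the solution? Can relaxation change the order of the iteration count? Caution is needed on the first point: the heavy-ball method has an accelerated local rate, but it may cycle, and no tuning accelerates it globally [4, 5].

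We treat both questions for any criterion

$$F(y)=\tfrac12\langle Ay,y\rangle-\langle b,y\rangle+g(y),\qquad y\in\mathbb R^p, \tag{2}$$

with $A$ symmetric positive semidefinite and $g$ closed, proper and convex. A *splitting algorithm* is defined by a real matrix $S$, not necessarily symmetric, and by

$$0\in S\,(y^{(n+1)}-y^{(n)})+Ay^{(n)}-b+\partial g(y^{(n+1)}). \tag{3}$$

We always assume the classical descent condition

$$Q=S+S^t-A\succ0. \tag{4}$$

Then $S+\partial g$ is maximal and strongly monotone, so (3) has a unique solution. We take $y^{(0)}\in\operatorname{dom}g$ and write $E_n=F(y^{(n)})-\min F$.

The case $g=0$ is classical. Young [6] showed that SOR replaces the Gauss–Seidel iteration count by the order of its square root for consistently ordered matrices. Kahan obtained a similar result for Stieltjes matrices [7, §4.4].

For $g\neq0$ and symmetric $S$, (3) is a proximal gradient method, whose exact rate is known [8]. Much less is available for nonsymmetric $S$. Projected SOR converges [9, 10], and the linear theory applies once the active constraints have been identified [9]. Rates for nonlinear splittings and for cyclic coordinate descent are given in [11, 12, 13]. They rest on the decrease achieved by a single sweep, which cannot reveal Young's speed-up (§4.1). We know of no earlier global bound of Young's order for projected SOR.

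Our main result (Theorem 1) is that, for $A\succ0$ and every $g$,

$$E_n\le14\,r^{2n}E_0,\qquad r=\max_{z\in\mathbb C^p\setminus\{0\}}\frac{|z^*(S-A)z|}{|z^*Sz|}<1. \tag{5}$$

For complex unknowns, $r$ is the supremum of the local rates over convex quadratic $g$. For real unknowns, $1-r^2$ is optimal within a factor three (Theorem 5). Theorems 2 and 3 give a global counterpart of the Young–Kahan theory for separable $g$, and Theorem 4 applies it to the GY construction.

Square-root complexity is already attained by other algorithms, such as momentum methods [14, 15] and Peaceman–Rachford splitting [16], sometimes with better constants. The contribution here is the exact worst-case rate of (3), and the fact that plain relaxation attains that complexity while decreasing $F$ at each step.

## 2. SPLITTING FORM OF RELAXED ALGORITHMS

For a symmetric matrix $X$, let $X[e]=\langle Xe,e\rangle$.

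Suppose that $y$ is divided into blocks and that $g(y)=\sum_ig_i(y_i)$. Write $A=\Delta-L-L^t$, where $\Delta\succ0$ is block diagonal and $L$ is strictly block lower triangular. *Proximal SOR* is the splitting

$$S=\Delta/\theta-L,\qquad Q=(2/\theta-1)\Delta,\qquad 0<\theta<2. \tag{6}$$

It visits the blocks in turn and computes

$$\bar y_i=A_{ii}^{-1}\Big(b_i-\sum_{j<i}A_{ij}y_j^{(n+1)}-\sum_{j>i}A_{ij}y_j^{(n)}\Big),$$

$$y_i^{(n+1)}=\arg\min_v\Big\{g_i(v)+\tfrac1{2\theta}A_{ii}\big[v-(1-\theta)y_i^{(n)}-\theta\bar y_i\big]\Big\}.$$

With scalar blocks and interval constraints, this is projected SOR. With $\theta=1$, it is cyclic block minimization.

Let us now put the GY algorithm in the form (3). The function $\phi^*-\frac{\hat\alpha}2(\cdot)^2$ is closed, proper and convex. Its conjugate $\psi$ satisfies

$$\phi(u)=\min_l\Big\{\frac{(u-l)^2}{2\hat\alpha}+\psi(l)\Big\}.$$

The minimum is reached at $l=u-\hat\alpha\phi'(u)$, where $\phi'(u)\in\partial\psi(l)$. Introduce

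$$D=[d_1|\cdots|d_M],\qquad\gamma=\lambda/\hat\alpha,\qquad B^\alpha=2M_0+\tfrac\lambda\alpha DD^t,\qquad B=B^{\hat\alpha},$$

and assume $B\succ0$, as in [1]. The augmented criterion is

$$K(l,x)=M_0[x]-2\langle m_0,x\rangle+\tfrac\gamma2\|D^tx-w-l\|^2+\lambda\sum_c\psi(l_c).$$

It has the form (2) with $y=(l,x)$, and $\min_lK(l,x)=J(x)$. We denote the minimizing $l$ by $l(x)$. Given a dual relaxation factor $\omega\in[1,2)$, take

$$A=\begin{pmatrix}\gamma I&-\gamma D^t\\-\gamma D&B\end{pmatrix},\qquad S=\begin{pmatrix}\gamma I/\omega&0\\-\gamma D&B^\alpha/\theta\end{pmatrix}.$$

Then (3) reads

$$v_c+(\omega-1)\hat\alpha\phi'(v_c)=(1-\omega)l_c^{(n)}+\omega(\langle d_c,x^{(n)}\rangle-w_c), \tag{7a}$$

$$l_c^{(n+1)}=v_c-\hat\alpha\phi'(v_c), \tag{7b}$$

$$x^{(n+1)}=x^{(n)}-\theta(B^\alpha)^{-1}\big(Bx^{(n)}-2m_0-\gamma D(l^{(n+1)}+w)\big). \tag{7c}$$

Equation (7a) is a scalar monotone equation in $v_c$, solved in closed form for the Huber function.

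For $\omega=1$, (7) reduces to $x^{(n+1)}=x^{(n)}-\theta(B^\alpha)^{-1}\nabla J(x^{(n)})$, the algorithm of [1]. The matrix $Q$ is then block diagonal, with blocks $\gamma I$ and

$$\Big(\frac2\theta-1\Big)2M_0+\lambda\Big(\frac2{\alpha\theta}-\frac1{\hat\alpha}\Big)DD^t.$$

Hence (4) holds throughout the convergence domain of [1]. For $\omega=\theta$ and $\alpha=\hat\alpha$, (7) is proximal SOR with two blocks.

## 3. GLOBAL RATE OF SPLITTING ALGORITHMS

### 3.1. Preliminary results

The proof combines two known tools. The first is Ando's theorem on the numerical radius.

**Proposition 1** ([17]; see also [18, §3.5]). *If a square matrix $T$ satisfies $|z^*Tz|\le z^*z$ for all complex $z$, then there is a Hermitian $Z$ such that*

$$\begin{pmatrix}I+Z&T\\T^*&I-Z\end{pmatrix}\succeq0.$$

We use it in the following form. Let $X\succ0$ and $T$ be real, with $|z^*Tz|\le z^*Xz$ for all complex $z$. Apply Proposition 1 to $X^{-1/2}TX^{-1/2}$. By taking real parts, we may suppose that $Z$ is real. Then $P=\frac12X^{1/2}(I-Z)X^{1/2}$ satisfies

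$$\Sigma(u,v):=(X-P)[u]+\langle Tv,u\rangle+P[v]\ge0\qquad\text{for all real }u,v. \tag{8}$$

In particular, $0\preceq P\preceq X$.

The second tool is a convexity inequality familiar from the analysis of momentum methods. It underlies the weighted off-by-one constraint of [4]. Fix a minimizer $y^\star$ of $F$, and set $e_n=y^{(n)}-y^\star$ and

$$h(e)=g(y^\star+e)-g(y^\star)-\langle b-Ay^\star,e\rangle.$$

Since $b-Ay^\star\in\partial g(y^\star)$, the function $h$ is convex and nonnegative, with $h(0)=0$. Moreover,

$$E_n=\tfrac12A[e_n]+h(e_n).$$

**Proposition 2.** *For every $t\in[0,1]$,*

$$h(e_{n+1})-t\,h(e_n)\le-\big\langle S(e_{n+1}-e_n)+Ae_n,\ e_{n+1}-te_n\big\rangle. \tag{9}$$

*In particular, $E_{n+1}\le E_n-\frac12Q[e_{n+1}-e_n]$.*

*Proof.* By (3), the vector $-S(e_{n+1}-e_n)-Ae_n$ belongs to $\partial h(e_{n+1})$. Evaluate the subgradient inequality at $te_n$ and use $h(te_n)\le t\,h(e_n)$. The last statement is the case $t=1$. ∎

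### 3.2. Global rate for a constant splitting

The quotient in (5) is the one that appears in the classical proofs of convergence of linear SOR. For $z\ne0$, put $a=z^*Az$ and $s=z^*Sz$. Expanding the squares gives

$$|s|^2-|s-a|^2=a\,z^*Qz,$$

$$|(1-\rho^2)s-a|^2-\rho^2a^2=(1-\rho^2)\big(|s-a|^2-\rho^2|s|^2\big).$$

If $A\succ0$, the first identity and compactness show that $r<1$. The second shows that, for $0<\rho<1$,

$$r\le\rho\iff\big|z^*\big((1-\rho^2)S-A\big)z\big|\le\rho\,z^*Az\quad\text{for all }z\in\mathbb C^p. \tag{10}$$

**Theorem 1.** *Assume $A\succ0$ and (4), and let $r$ be given by (5). For every closed proper convex $g$, every $b$ and every $y^{(0)}\in\operatorname{dom}g$, the iterates (3) satisfy*

$$E_n\le14\,r^{2n}E_0,\qquad n\ge1.$$

*Proof.* It suffices to prove the bound with $r$ replaced by any $\rho\in(0,1)$ such that $\rho\ge r$. Let

$$T=\big((1-\rho^2)S-A\big)/\rho.$$

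By (10), inequality (8) holds with $X=A$ and some $P$.

*Step 1: a function that contracts by $\rho^2$.* Define

$$V_n=h(e_n)+P[e_n],\qquad u_n=e_{n+1}-\rho^2e_n,\qquad v_n=\rho(e_{n+1}-e_n).$$

Direct expansion gives the three identities

$$(1-\rho^2)\big(S(e_{n+1}-e_n)+Ae_n\big)=Au_n+Tv_n,$$

$$\langle Au_n+Tv_n,u_n\rangle=\Sigma(u_n,v_n)+P[u_n]-P[v_n],$$

$$P[u_n]-P[v_n]=(1-\rho^2)\big(P[e_{n+1}]-\rho^2P[e_n]\big).$$

Substituting them into (9) with $t=\rho^2$, we obtain

$$V_{n+1}\le\rho^2V_n-\frac{\Sigma(u_n,v_n)}{1-\rho^2}. \tag{11}$$

Thus $\nu_n=\rho^{-2n}V_n$ is nonnegative and nonincreasing. Put $m=2E_0$. Since $P\preceq A$, we have $\nu_0\le m$.

*Step 2: from $V_n$ to $E_n$.* The matrix $P$ may be singular, so $(A-P)[e_n]$ remains to be bounded. The last term of (11) serves this purpose.

Since $\Sigma$ is a nonnegative quadratic form, $|\cdot|_\Sigma=\Sigma^{1/2}$ is a seminorm on $\mathbb R^p\times\mathbb R^p$. It satisfies

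$$|(e,0)|_\Sigma^2=(A-P)[e],\qquad|(0,e)|_\Sigma^2=P[e].$$

Set $Y_n=\rho^{-n}|(e_n,\rho e_n)|_\Sigma$, and observe that

$$(e_{n+1},\rho e_{n+1})=\rho^2(e_n,\rho e_n)+\rho(1-\rho^2)(0,e_n)+(u_n,v_n).$$

The triangle inequality, the bound $P[e_n]\le V_n$ and (11) give

$$Y_{n+1}\le\rho Y_n+(1-\rho^2)\sqrt m+\sqrt{(1-\rho^2)(\nu_n-\nu_{n+1})}.$$

We also have $Y_0\le2\sqrt m$, because $(A-P)[e_0]$ and $P[e_0]$ are both at most $m$. Iterate the recursion, and apply the Cauchy–Schwarz inequality to the sum of its last terms:

$$Y_n\le2\rho^n\sqrt m+(1+\rho)(1-\rho^n)\sqrt m+\sqrt{\nu_0-\nu_n}\le2\sqrt m+\sqrt{m-\nu_n}.$$

One more use of the triangle inequality yields

$$\rho^{-n}\sqrt{(A-P)[e_n]}\le Y_n+\sqrt{\nu_n}\le(2+\sqrt2)\sqrt m.$$

Finally,

$$E_n\le V_n+\tfrac12(A-P)[e_n]\le(4+2\sqrt2)\rho^{2n}m=(8+4\sqrt2)\rho^{2n}E_0,$$

and $8+4\sqrt2<14$. ∎

Two special cases were known. For symmetric $S$, the bound holds with constant 1 [8]. For $g=0$, it holds with constant 4, as a consequence of the Okubo–Ando similarity theorem [19] and von Neumann's inequality. We do not claim that 14 is optimal.

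## 4. GLOBAL RATE STUDY FOR RELAXED ALGORITHMS

### 4.1. Global rate of proximal SOR

For the splitting (6), the relevant hypothesis is

$$2|z^*Lz|\le\beta\,z^*\Delta z\qquad\text{for all }z\in\mathbb C^p. \tag{12}$$

**Proposition 3.** *Condition (12) holds with $\beta=1-\lambda_{\min}(\Delta^{-1}A)\le1$ in each of the following cases.*

*(a) $A$ is consistently ordered: there are integers $k_i$ such that $k_i-k_j=1$ whenever $j<i$ and $A_{ij}\ne0$. This includes all block tridiagonal matrices.*

*(b) The blocks are scalar and $A_{ij}\le0$ for $i\ne j$. The ordering is arbitrary.*

*For scalar blocks, (12) also holds with any $\beta$ such that $\sum_{j\ne i}|A_{ij}|\le\beta A_{ii}$ for all $i$.*

*Proof.* In case (a), replacing each $z_j$ by $e^{-\mathrm ik_j\tau}z_j$ multiplies $z^*Lz$ by $e^{\mathrm i\tau}$. In case (b), replacing each $z_j$ by $|z_j|$ does not decrease $|z^*Lz|$. Neither operation changes $z^*\Delta z$. We may therefore suppose that $z^*Lz\ge0$, and then

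$$2z^*Lz=z^*(\Delta-A)z\le\beta z^*\Delta z.$$

The last statement follows from $2|z_iz_j|\le|z_i|^2+|z_j|^2$. ∎

**Theorem 2.** *Assume (12) with $\beta<1$, and let $\theta_\beta=2/(1+\sqrt{1-\beta^2})$. For every $\theta\in[\theta_\beta,2)$ and all closed proper convex $g_i$, proximal SOR satisfies*

$$E_n\le14\,(\theta-1)^nE_0,\qquad n\ge1.$$

*Proof.* By (12), $A\succeq(1-\beta)\Delta\succ0$. Let $z^*\Delta z=1$, $\ell=z^*Lz$ and $t=\theta-1$. Then $\theta z^*Sz=1-\theta\ell$ and $\theta z^*(S-A)z=\theta\bar\ell-t$. Moreover,

$$t|1-\theta\ell|^2-|\theta\bar\ell-t|^2=(1-t)(t-\theta^2|\ell|^2).$$

The condition $\theta\ge\theta_\beta$ is equivalent to $t\ge\theta^2\beta^2/4$, so the right side is nonnegative. Hence $r^2\le t$, and Theorem 1 applies. ∎

As an illustration, consider the obstacle problem for the five-point Dirichlet Laplacian on the unit square, with mesh size $\delta$. Here $\beta=\cos\pi\delta$. With $\theta=2/(1+\sin\pi\delta)$, projected SOR satisfies

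$$E_n\le14\Big(\frac{1-\sin\pi\delta}{1+\sin\pi\delta}\Big)^nE_0$$

for every obstacle, every feasible starting point and every fixed ordering of the nodes. Each digit thus costs $O(1/\delta)$ sweeps, even before the contact set is identified. No nondegeneracy assumption is needed.

Such a rate cannot be deduced from the decrease of $F$ over one sweep. Take $g=0$, $b=0$, $A=\left(\begin{smallmatrix}1&-\beta\\-\beta&1\end{smallmatrix}\right)$ and $y^{(0)}=(1,1)$. The first step is $-\theta(1-\beta)(1,1+\theta\beta)$, and Proposition 2 holds with equality. Hence $E_0-E_1\le5(1-\beta)E_0$ for every $\theta$, whereas $2-\theta_\beta$ is of order $\sqrt{1-\beta}$.

### 4.2. Singular quadratic part

In reconstruction problems, $M_0$ is often singular, and so is $A$. The same tools cover this case.

**Theorem 3.** *Assume (12) with $\beta=1$, and suppose that $F$ has a minimizer. Let $\theta=2-\varepsilon$ with $0<\varepsilon\le1$. For every minimizer $y^\star$, proximal SOR satisfies*

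$$\sum_{n\ge1}E_n\le\frac3{2\varepsilon}E_0+\frac\varepsilon2\,\Delta[y^{(0)}-y^\star]. \tag{13}$$

*Let $d(y)^2$ be the minimum of $\Delta[y-y^\star]$ over the minimizers, and let $\Omega=\{F\le F(y^{(0)})\}$.*

*(a) If $d^2\le\chi\,(F-\min F)$ on $\Omega$, then $E_n$ is at least halved every $\lceil3/\varepsilon+\varepsilon\chi\rceil$ sweeps.*

*(b) If $d\le R$ on $\Omega$, then successive stages $j=0,1,\dots$ of $12\cdot2^j$ sweeps with $\theta=2-2^{-j}$ give $E_n\le576\max(E_0,R^2/3)/n^2$.*

*Proof.* Put $t=\theta-1=1-\varepsilon$, $e=e_n$ and $e'=e_{n+1}$. We have

$$S(e'-e)+Ae=\tfrac1\theta\Delta(e'+te)-Le'-L^te.$$

Since $2\langle Le,e\rangle=(\Delta-A)[e]$, and likewise for $e'$, inequality (9) becomes

$$E_{n+1}-tE_n\le-\frac\varepsilon{2\theta}\big(\Delta[e']+t\Delta[e]\big)+\varepsilon\langle Le',e\rangle.$$

Apply (8) with $X=\Delta$ and $T=-2L$. This gives $2\langle Le',e\rangle\le P[e']+(\Delta-P)[e]$. With

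$$W=\Delta-\theta P,\qquad U_n=tE_n+\frac\varepsilon{2\theta}W[e_n],$$

we obtain

$$U_{n+1}+\varepsilon E_{n+1}\le U_n. \tag{14}$$

It remains to bound $U_n$ on both sides. Let $a=\sqrt{(\Delta-P)[e]}$ and $c=\sqrt{P[e]}$. Since $\Sigma(se,e)\ge0$ for all real $s$, we have $\langle Le,e\rangle\le ac$. Therefore

$$(a-c)^2\le A[e]\le2E_n.$$

On the other hand,

$$\varepsilon W[e]=(1-t)(a^2-tc^2)=(a-tc)^2-t(a-c)^2.$$

This is at least $-2tE_n$, so $U_n\ge0$. By the Cauchy–Schwarz inequality,

$$(a-tc)^2=\big(t(a-c)+\varepsilon a\big)^2\le\theta\big(t(a-c)^2+\varepsilon^2a^2\big).$$

Hence $\varepsilon W[e]\le2t^2E_n+\theta\varepsilon^2\Delta[e]$, and $U_n\le\frac32E_n+\frac12\varepsilon^2\Delta[e_n]$. Summing (14) proves (13).

Since $E_n$ is nonincreasing, (13) applied from any iterate gives

$$kE_{n+k}\le\frac3{2\varepsilon}E_n+\frac\varepsilon2d(y^{(n)})^2.$$

Statement (a) follows at once.

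For (b), stage $j$ turns a gap $E$ into at most $E/8+4^{-j}R^2/24$. By induction, the gap at the start of stage $j$ is at most $4^{-j}\max(E_0,R^2/3)$. Throughout that stage, $n<24\cdot2^j$. ∎

### 4.3. Global rate of the doubly relaxed GY algorithm

**Theorem 4.** *Let $J$ be as in (1), with $B\succ0$, and write $J^\star=\inf J$. Consider (7) with $\alpha=\hat\alpha$, $\omega=\theta$ and $l^{(0)}=l(x^{(0)})$. Let $\kappa\ge1$.*

*(a) If $B\preceq2\kappa M_0$ and $\theta=2/(1+\kappa^{-1/2})$, then for $n\ge1$*

$$J(x^{(n)})-J^\star\le14\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^n\big(J(x^{(0)})-J^\star\big).$$

*(b) Suppose only that, for each $x$ with $J(x)\le J(x^{(0)})$, some minimizer $x^\star$ satisfies $B[x-x^\star]\le2\kappa(J(x)-J^\star)$. If $\theta=2-\kappa^{-1/2}$, then*

$$J(x^{(n)})-J^\star\le2^{-\lfloor n/\lceil9\sqrt\kappa\rceil\rfloor}\big(J(x^{(0)})-J^\star\big).$$

*Proof.* We have $J\le K$, with equality at the initial point, and $\min K=J^\star$. It is therefore enough to bound the gap of $K$.

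Suppose that $\gamma DD^t\preceq\beta^2B$. For $z=(z_1,z_2)$,

$$2|z^*Lz|=2\gamma|z_2^*Dz_1|\le2\beta\sqrt{\gamma\|z_1\|^2}\,\sqrt{z_2^*Bz_2}\le\beta z^*\Delta z.$$

Since $\gamma DD^t=B-2M_0$, condition (12) always holds with $\beta=1$. In case (a), it holds with $\beta^2=1-1/\kappa$, and Theorem 2 gives the result.

In case (b), the map $u\mapsto u-\hat\alpha\phi'(u)$ is 1-Lipschitz and $K(\cdot,x)$ is $\gamma$-strongly convex. Thus

$$\gamma\|l(x)-l(x^\star)\|^2\le B[x-x^\star],\qquad\gamma\|l-l(x)\|^2\le2\big(K(l,x)-J(x)\big).$$

On the initial sublevel set of $K$, it follows that

$$\gamma\|l-l(x^\star)\|^2+B[x-x^\star]\le4(K-J)+6\kappa(J-J^\star)\le6\kappa(K-J^\star).$$

Apply Theorem 3(a) with $\chi=6\kappa$ and $\varepsilon=\kappa^{-1/2}$. ∎

As in the original GY algorithm, each iteration solves one linear system with a fixed matrix.

## 5. ASYMPTOTIC BEHAVIOR AND OPTIMALITY OF THE RATES

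If $g$ is $C^2$ near $y^\star$, with Hessian $H$ at $y^\star$, the local rate $\sigma$ of (3) is the spectral radius of $(S+H)^{-1}(S-A)$. If $g$ is the indicator of a subspace, the error follows a linear iteration in that subspace, and $\sigma$ denotes its spectral radius.

**Theorem 5.** *Assume $A\succ0$ and (4), and take $b=0$.*

*(a) Every such local rate satisfies $\sigma\le r$.*

*(b) Let $A$ and $S$ act on complex unknowns, that is, on two copies of $\mathbb R^p$. This leaves $r$ unchanged, and $r$ is then the supremum of $\sigma$ over convex quadratic $g$. For the indicator of a suitable plane, $E_n=r^{2n}E_0$ for all $n\ge1$.*

*(c) In $\mathbb R^p$ itself, the indicator of some line or plane gives $1-\sigma^2\le3(1-r^2)$.*

*Proof.* (a) An eigenvalue with eigenvector $z$ equals $z^*(S-A)z/(z^*Sz+z^*Hz)$, with $H=0$ in the subspace case. Since $\operatorname{Re}z^*Sz>0$ and $z^*Hz\ge0$, its modulus is at most $r$.

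(b) The condition in (10) holds for two copies if and only if it holds for one, so $r$ is unchanged. Let the unit vector $z$ attain the maximum in (5), and put $\mu=z^*(S-A)z/z^*Sz$.

If $g$ is the indicator of $\mathbb Cz$, then (3) gives $y^{(n+1)}=\mu y^{(n)}$. Hence $E_n=r^{2n}E_0$.

If $g=\frac k2\operatorname{dist}(\cdot,\mathbb Cz)^2$, then $H=k(I-zz^*)$. Block inversion shows that $(S+H)^{-1}\to zz^*/(z^*Sz)$ as $k\to\infty$. Therefore $\sigma\to|\mu|=r$.

(c) If $p=1$, the whole line gives $\sigma=r$. Otherwise, choose a real plane containing $\operatorname{Re}z$ and $\operatorname{Im}z$. In an $A$-orthonormal basis of this plane that diagonalizes $Q$, the bilinear form of $2S-A$ has matrix

$$G=\begin{pmatrix}c+d&s\\-s&c-d\end{pmatrix},\qquad c>d\ge0.$$

The plane and its two coordinate axes give iterations with eigenvalues $(\zeta-1)/(\zeta+1)$, where $\zeta$ is an eigenvalue of $G$ or one of $c\pm d$. Let $\sigma$ be the largest of their moduli, and put $k=4/(1-\sigma^2)$.

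All these $\zeta$ lie in the disc $|1+\zeta|^2\le k\operatorname{Re}\zeta$, which is centered on the real axis. That disc therefore contains the disc with diameter $[c-d,c+d]$. Moreover, $s^2-d^2\le kc$, because the eigenvalues of $G$ are $c\pm\sqrt{d^2-s^2}$.

Express $z$ in the chosen basis and normalize it. Then $\zeta_0=z^*Gz=c+d\xi+\mathrm is\eta$ with $\xi^2+\eta^2\le1$, and

$$|1+\zeta_0|^2=|1+c+d\xi+\mathrm id\eta|^2+(s^2-d^2)\eta^2\le k(c+d\xi)+kc(1-\xi^2).$$

Since $c(1-\xi^2)\le2c(1-|\xi|)\le2(c+d\xi)$, the right side is at most $3k\operatorname{Re}\zeta_0$. Thus

$$1-r^2=\frac{4\operatorname{Re}\zeta_0}{|1+\zeta_0|^2}\ge\frac{1-\sigma^2}3.\qquad∎$$

The functions $g$ in Theorem 5 need not be separable. Nevertheless, at $\theta=\theta_\beta$, the factor in Theorem 2 cannot be improved in any bound that is independent of the dimension. Take $0<\beta<1$, $\Delta=I$, $L_{i,i-1}=\beta/2$ with all other entries zero, $b=0$, and the constraint $y\ge0$. Condition (12) holds by Proposition 3. With $\rho=\theta_\beta\beta/2=\sqrt{\theta_\beta-1}$, a sweep reads

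$$y_i^{(n+1)}=\max\big\{0,\ -\rho^2y_i^{(n)}+\rho\,y_{i-1}^{(n+1)}+\rho\,y_{i+1}^{(n)}\big\},$$

with $y_0=y_{p+1}=0$. It sends the $j$th basis vector to $\rho$ times the $(j-1)$th, for $j\ge2$. Starting from the last basis vector, we get $E_n=(\theta_\beta-1)^nE_0$ for all $n<p$.

Relaxation of the dual variable is essential in Theorem 4. Let $\phi$ be the Huber function with $\phi'(u)=\max(-1,\min(1,u))$, and let $\kappa>1$. Take

$$2M_0=D=I_2,\qquad w=0,\qquad\lambda=\kappa-1,\qquad2m_0=(\kappa+1,0).$$

Then $B=2\kappa M_0$, the minimizer is $(2,0)$, and the Hessian of $J$ there is $\operatorname{diag}(1,\kappa)$. Every $B^\alpha$ is a multiple of the identity. With $\omega=1$, every pair $(\theta,\alpha)$ therefore has local rate at least $(\kappa-1)/(\kappa+1)$. This includes the boundary $\alpha\theta=2\hat\alpha$, where the best rates were observed in [1]. Order $\kappa$ iterations per digit are needed there, whereas order $\sqrt\kappa$ suffices with $\omega=\theta$.

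To conclude, for a constant splitting of a positive definite quadratic form, the worst local rate over complex unknowns is also a global rate, for every convex term. The argument uses both the convexity of $g$ and the constancy of $S$. It does not cover nonconvex potentials or the Geman and Reynolds algorithm, whose matrix changes with the iterate.

## 6. REFERENCES

[1] M. Allain, J. Idier, and Y. Goussard, "On global and local convergence of half-quadratic algorithms," in *Proc. IEEE ICIP*, 2002.

[2] D. Geman and C. Yang, "Nonlinear image recovery with half-quadratic regularization," *IEEE Trans. Image Processing*, vol. 4, pp. 932–946, 1995.

[3] J. Idier, "Convex half-quadratic criteria and interacting auxiliary variables for image restoration," *IEEE Trans. Image Processing*, vol. 10, pp. 1001–1009, 2001.

[4] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, vol. 26, pp. 57–95, 2016.

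[5] B. Goujaud, A. Taylor, and A. Dieuleveut, "Provable non-accelerations of the heavy-ball method," arXiv:2307.11291, 2023.

[6] D. Young, "Iterative methods for solving partial difference equations of elliptic type," *Trans. Amer. Math. Soc.*, vol. 76, pp. 92–111, 1954.

[7] R. S. Varga, *Matrix Iterative Analysis*, Springer, 2nd edition, 2000.

[8] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Exact worst-case convergence rates of the proximal gradient method for composite convex minimization," *J. Optim. Theory Appl.*, vol. 178, pp. 455–476, 2018.

[9] C. W. Cryer, "The solution of a quadratic programming problem using systematic overrelaxation," *SIAM J. Control*, vol. 9, pp. 385–392, 1971.

[10] O. L. Mangasarian, "Solution of symmetric linear complementarity problems by iterative methods," *J. Optim. Theory Appl.*, vol. 22, pp. 465–485, 1977.

[11] Z.-Q. Luo and P. Tseng, "Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem," *SIAM J. Optim.*, vol. 2, pp. 43–54, 1992.

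[12] G. Yuan, W.-S. Zheng, and B. Ghanem, "A matrix splitting method for composite function minimization," arXiv:1612.02317, 2016.

[13] R. Sun and M. Hong, "Improved iteration complexity bounds of cyclic block coordinate descent for convex problems," in *Advances in Neural Information Processing Systems*, 2015.

[14] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[15] J. Wei and L. Chen, "Accelerated over-relaxation heavy-ball method: achieving global accelerated convergence with broad generalization," arXiv:2406.09772, 2024.

[16] P. Giselsson and S. Boyd, "Linear convergence and metric selection for Douglas-Rachford splitting and ADMM," arXiv:1410.8479, 2014.

[17] T. Ando, "Structure of operators with numerical radius one," *Acta Sci. Math. (Szeged)*, vol. 34, pp. 11–15, 1973.

[18] R. Bhatia, *Positive Definite Matrices*, Princeton Univ. Press, 2007.

[19] K. Okubo and T. Ando, "Constants related to operators of class $C_\rho$," *Manuscripta Math.*, vol. 16, pp. 385–394, 1975.
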